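# SPHINX Revisited: A Short Proof of Correctness and Termination

Claude

*Autonomous unpublished manuscript*

## Abstract

SPHINX, due to Barbançon and Miranker, learns a view definition from labeled examples. Its target is a conjunction drawn from a finite set of predicates over fixed source data. Its main guarantee has two parts: correct labels never eliminate all definitions of the target view, and a single query remains once every feature vector has been correctly labeled. We prove both parts by following one query, the conjunction of all predicates that hold on every positive example. This replaces three technical lemmas and a nested induction by one induction with three short cases. The second part requires SPHINX's additional rule as its authors describe and use it. Under their displayed formula for that rule, the first part still holds but the second is false, and we determine which queries remain in that case.

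## 1. Introduction

A system that builds queries from yes/no answers is useful only if its output can be trusted without an expert's inspection. SPHINX [2] offers such a guarantee for schema integration. It maintains a Version Space of candidate queries and shrinks it as the user labels examples.

The usual correctness argument for Version Spaces is that the target is never eliminated. For SPHINX this is not true. Consider a user who wants the 5-star products from a catalog in which every 5-star product happens to be in stock. No example in the catalog separates "5-star" from "5-star and in stock". To converge, SPHINX uses an *additional rule*, which keeps the second query and discards the first. The view is preserved, but the user's own query is lost.

The proof in [2] deals with this by enlarging the target each time the additional rule is applied. The enlarged query must then be checked against the whole history of the run, which leads to one induction inside another.

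We make all the enlargements before the run begins. Let $c$ be the set of all predicates on which the additional rule could ever be applied. These are exactly the predicates that hold on every positive example, so $c$ defines the target view. No rule eliminates $c$, which gives correctness. A complete set of labels eliminates every other query, which gives termination.

Section 2 discusses earlier work. Sections 3 and 4 define the learning problem and the algorithm. Section 5 states the results, and Section 6 concludes. The Appendix contains the complete proofs, which use no outside results.

## 2. Related Work

Version Spaces were introduced by Mitchell [9]. Hirsh [8] recast learning in this model as the intersection of version spaces. Barbançon and Miranker [2] added a *missing* label and the additional rule, in order to handle feature vectors that do not occur in the data. Our Theorems 1 and 2 are their Theorems 1 and 2, with the surviving query named explicitly. Their proof characterizes exactly what the positive and negative rules delete (their Lemmas 3 and 4) and then follows the changing target (their Lemma 5). We need none of these steps. SPHINX is also the subject of a dissertation [1] and a journal article [3], which we have not examined. Our comparison is with [2], which contains the only proof of these theorems that we have seen.

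The query $c$ is a classical object. Intersecting positive examples is Valiant's method for learning conjunctions [10], and is known more generally as the closure algorithm [7]. In Formal Concept Analysis, $c$ is the closure of the target, and our Lemma 1 is a basic property of that closure [6]. Ganter and Kuznetsov [5] relate this theory to Version Spaces. The closest database work is by Bonifati, Ciucanu and Staworko [4]. They infer joins from labeled tuples using the most specific predicate that selects the positive examples, and identify the goal up to equivalence on the given instance.

Our contribution is to observe that the precondition of the additional rule is exactly membership in this closure, and to derive both SPHINX theorems directly from that observation.

## 3. Query Discovery

We use the model of [2], writing each Boolean vector as the set of positions where it equals 1. The source data is fixed throughout.

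**Definition:** *Data Mapping, Feature Vector*

Let $F=\{1,\dots,pf\}$ index the candidate predicates, or *features*. Let $DM$ be the set of *data mappings*, that is, the tuples of source objects on which these predicates are evaluated. The *feature vector* $FV(dm)\subseteq F$ is the set of features that hold on $dm$.

**Definition:** *Query, View*

A *query* is a set $q\subseteq F$, read as a conjunction. It selects

$$DM^+(q)=\{dm\in DM : q\subseteq FV(dm)\}.$$

$View(q)$ is the image of $DM^+(q)$ under a projection that is the same for all queries.

Fix a *target query* $q_t\subseteq F$. As in [2, Section 5.2], the members of $DM^+(q_t)$ are the *positive examples*, and the other data mappings are the *negative examples*.

**Definition:** *Correct Label, Compatible Sequence*

The *correct label* of a vector $e\subseteq F$ is:

- *pos*, if $e$ is the feature vector of a positive example;
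- *neg*, if $e$ is the feature vector of a negative example;
- *mis*, if $e$ is the feature vector of no data mapping.

Exactly one case applies, because $FV(dm)$ determines whether $dm$ is positive. A *label sequence* $LS$ is a finite sequence of pairs (vector, label). The target is *compatible* with $LS$ if all *pos* and *neg* labels in $LS$ are correct.

## 4. Learning with the Version Spaces Model

### 4.1 Version Spaces State

**Definition:** *State, Query Set*

A *state* is a pair $(s,G)$, where $s$ is a query and $G$ is a set of queries. Its *query set* is

$$QS(s,G)=\{q : g\subseteq q\subseteq s \text{ for some } g\in G\}.$$

The initial state is $(F,\{\emptyset\})$.

### 4.2 Rule Definition

**Definition:** *Positive rule*

$R_p(e)$ replaces $s$ by $s\cap e$ and leaves $G$ unchanged.

**Definition:** *Negative rule*

$R_n(e)$ leaves $s$ unchanged. It forms

$$G'=\{g\in G : g\not\subseteq e\}\ \cup\ \{g\cup\{f\} : g\in G,\ g\subseteq e,\ f\in F\setminus e\}$$

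and replaces $G$ by the members of $G'$ that are contained in $s$.

**Definition:** *Additional rule*

*Precondition*$(f)$ holds if every data mapping $dm$ with $f\notin FV(dm)$ is a negative example. The rule $R_a(f)$ adds $f$ to $s$ and to every member of $G$.

The displayed formula for $R_a$ in [2, Section 4.3.3] adds $f$ to $s$ alone. This appears to be a slip. The accompanying text says that the rule removes the queries lacking $f$, and the proof of Theorem 2 there uses the fact that $f$ has been added to every member of $G$. We follow that text and proof, and treat the displayed formula separately in Section 5.3.

### 4.3 Rule Sequences

**Definition:** *Triggered Rule Sequence, Version Set*

A rule sequence $RS$ is *triggered* by $LS$ if it arises as follows. The pairs of $LS$ are processed in order. A pair $(e,pos)$ invokes $R_p(e)$, a pair $(e,neg)$ invokes $R_n(e)$, and a pair $(e,mis)$ invokes neither. Additional rules may be interleaved in any way that satisfies two conditions:

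- **(A1)** $R_a(f)$ is applied only if Precondition$(f)$ holds.
- **(A2)** If all vectors lacking $f$ have been correctly labeled *neg* or *mis*, then $R_a(f)$ has been applied by the end of the step that processes the last of these labels.

The *version set* $VS(RS)$ is the query set of the state that $RS$ produces from the initial state.

SPHINX applies $R_a(f)$ after a *neg* or *mis* label whenever Precondition$(f)$ is met, so it satisfies (A1). It also satisfies (A2), because the labels described there establish the precondition, and the last of them is *neg* or *mis*.

## 5. Correctness

### 5.1 Closure of the Target Query

**Definition:** *Closure*

The *closure* of the target is the query

$$c=\{f\in F : f\in FV(dm)\text{ for every positive example } dm\}.$$

By contraposition, **Precondition$(f)$ holds if and only if $f\in c$**. The closure depends on the target and the data, but not on the run. It is used only in the proofs, and the algorithm does not need to know it.

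Lemma 1 says that the data cannot distinguish the closure from the target.

**Lemma 1:** $DM^+(c)=DM^+(q_t)$. In particular, $View(c)=View(q_t)$.

### 5.2 Correctness and Termination

Theorem 1 says that a definition of the target view remains available at every stage.

**Theorem 1:** Let $q_t$ be compatible with $LS$, and let $RS$ be triggered by $LS$. Then $c\in VS(RS)$. Hence $VS(RS)$ contains a query whose view is $View(q_t)$.

In particular, whenever only one query remains, that query defines the target view. Theorem 2 says that this happens at the latest when all vectors have been labeled.

**Theorem 2:** Let $LS$ assign the correct label to each of the $2^{pf}$ feature vectors, in any order, and let $RS$ be triggered by $LS$. Then $VS(RS)=\{c\}$.

### 5.3 The Additional Rule as Displayed

If $R_a(f)$ leaves $G$ unchanged, convergence to a single query can fail. Take $F=\{1\}$ and a single data mapping, with feature vector $\{1\}$. For either target, the correct labels are $(\{1\},pos)$ and $(\emptyset,mis)$. No rule changes the initial state, so both queries remain.

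Thus Theorem 2 cannot be proved from the displayed formula. Proposition 3 gives what holds in its place: every query that remains at the end defines the target view.

**Proposition 3:** Suppose that $R_a(f)$ adds $f$ to $s$ only. Then Theorem 1 still holds, and under the hypotheses of Theorem 2,

$$VS(RS)=\{q : DM^+(q)=DM^+(q_t)\}.$$

## 6. Conclusion

Both guarantees of SPHINX follow from the behavior of one fixed query. The closure of the target agrees with every correct label and contains every feature that the additional rule can impose. It therefore survives every step, and it is the only survivor of a complete labeling. The argument also shows that the final query does not depend on the order of the examples or on the timing of the additional rule. It does not address the sample selection heuristics of [2], or how far below $2^{pf}$ they bring the number of labels.

## Appendix

**Proof of Lemma 1:**

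Every positive example satisfies all features of $c$, so $DM^+(q_t)\subseteq DM^+(c)$. Every feature of $q_t$ holds on all positive examples, so $q_t\subseteq c$, and therefore $DM^+(c)\subseteq DM^+(q_t)$. ■

**Proof of Theorem 1:**

We use induction on the number of rules applied. Initially $\emptyset\subseteq c\subseteq F$. Suppose that $g\subseteq c\subseteq s$ with $g\in G$, and consider the next rule.

- *$R_p(e)$.* Here $e$ is the vector of a positive example, so $c\subseteq e$. Hence $g\subseteq c\subseteq s\cap e$.
- *$R_n(e)$.* Here $e$ is the vector of a negative example, so by Lemma 1 there is some $f\in c\setminus e$. The set $G'$ contains $g$ or $g\cup\{f\}$. Both are contained in $c$, and hence in $s$, so the one that is in $G'$ is kept.
- *$R_a(f)$.* By (A1), $f\in c$. Hence $g\cup\{f\}\subseteq c\subseteq s\cup\{f\}$.

In each case $c$ belongs to the new query set. By Lemma 1, it defines the target view. ■

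**Proof of Theorem 2:**

Theorem 1 gives $c\in VS(RS)$. Let $q\in VS(RS)$, so that $g\subseteq q\subseteq s$ for some $g\in G$ in the final state $(s,G)$. Consider any feature $f$.

- *$f\notin c$.* Some positive example lacks $f$. Its vector is labeled *pos*, so the positive rule removes $f$ from $s$. Only $R_a(f)$ could restore it, and (A1) forbids that rule. Hence $f\notin q$.
- *$f\in c$.* No positive example lacks $f$, so every vector lacking $f$ is labeled *neg* or *mis*. By (A2), $R_a(f)$ is applied and puts $f$ in every member of $G$. This persists, because under every rule each member of the new $G$ contains a member of the old $G$. Hence $f\in q$.

Therefore $q=c$. ■

**Proof of Proposition 3:**

Let $q$ satisfy $DM^+(q)=DM^+(q_t)$. The first two cases in the proof of Theorem 1 use only this property of $c$, so they apply to $q$. The modified $R_a$ only enlarges $s$, so it eliminates nothing. Thus $q$ survives whenever $q_t$ is compatible with $LS$. This proves one inclusion, and taking $q=c$ gives Theorem 1.

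Conversely, assume the hypotheses of Theorem 2 and let $q\in VS(RS)$. The first case in the proof of Theorem 2 is unaffected and gives $q\subseteq c$. So $q$ selects every positive example. If $dm$ is a negative example, then $R_n(FV(dm))$ is applied, after which no member of $G$ is contained in $FV(dm)$. This persists, because later members of $G$ contain earlier ones. Since $q$ contains a member of the final $G$, we have $q\not\subseteq FV(dm)$. Hence $DM^+(q)=DM^+(q_t)$. ■
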